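# A Sharp Threshold for Improving a Classifier by Label Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dekel and Shamir proposed to improve a multilabel classifier by deleting harmful labels from its output. With $k$ labels and $m$ examples, their rule lowers the risk whenever the best deletion gains much more than $\sqrt{k/m}$. We determine how far any algorithm can relax this condition in the worst case. For fixed label sparsity and loss weights, $k\to\infty$, and $m$ at least an explicit constant times $k$, we find the exact asymptotic gain that must be available for a pruning algorithm to lower the risk with high probability. It has order $k/m+\sqrt{k/(m\log k)}$, and its leading constant is explicit. Hence, when a small gain $\epsilon$ is available, securing some improvement takes $\Theta(k/\epsilon+k/(\epsilon^2\log k))$ examples, while the original rule needs $\Omega(k/\epsilon^2)$. We also show that, for fixed small $\epsilon$, knowing how often the classifier predicts each label reduces the sample size to $k^{1-\Theta(\epsilon)}$.

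## 1 Introduction

A classifier that chooses among millions of labels will predict some of them so badly that it would do better never to predict them. Dekel and Shamir [4] suggested finding these labels on a validation set, by comparing each label's true and false positives. Most labels appear only a few times, so many of the individual decisions are wrong. Their analysis shows that the net effect is nevertheless positive, provided that enough can be gained by pruning.

Call the risk reduction of the best pruning the *available gain*. Theorem 3 of [4] shows that their rule falls short of it by $O(\sqrt{k/m})$ in expectation. This order is unavoidable if the goal is to approach the best pruning. However, the goal in [4] is more modest: to end up with a better classifier than the initial one. An algorithm with this goal may leave most harmful labels in place, so lower bounds on excess risk do not apply to it. How large must the available gain be before some improvement can be guaranteed?

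We answer this question up to a factor of $1+o(1)$. Suppose that each example has at most $s$ true and $s$ predicted labels, and that false positives have weight $\gamma$. Fix $s$ and $\gamma$, let $k\to\infty$, and let $m/k$ exceed an explicit constant. The threshold is

$$
c_*(1-\gamma)\frac{k}{sm}\quad\text{if } m\ll k\log k,
\qquad\qquad
c_*\sqrt{\frac{\gamma(1-\gamma)\,k}{2sm\log k}}\quad\text{if } m\gg k\log k,
$$

where $c_*\approx 0.154$. A single formula covers both cases and the range between them. Below the threshold, every algorithm fails with probability at least $1/12-o(1)$ on some instance. Above it, a simple randomized rule succeeds with probability $1-o(1)$. When $m$ is a large multiple of $k$, the threshold is of the order of the square of the bound in [4].

The lower bound hides harmful labels among useful labels of slightly different frequency. This difference is essential. If the label frequencies are known, for instance from running the classifier on unlabeled data, then a fixed available gain can be exploited with polynomially fewer examples than labels.

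### Related Work

The minimax excess risk of classification on $k$ points is classical, and its exact asymptotics are in [10]. Work on compound selection [3] and on treatment allocation [2] also measures performance against a best policy. In particular, [2] obtains near-optimal allocations from roughly $k/\epsilon$ samples under a regularity condition on the effects. We assume no such condition and pursue a weaker goal.

The idea that a small advantage can be cheaper to learn than a good classifier goes back to [7]. Improvement over a baseline is the subject of safe policy improvement (e.g. [11]). Bastani, Bastani and Chen [1] distinguish finding an optimal policy from finding an improving one, and give sample complexity bounds involving a minimal effect size. Our instances are constrained only through their total available gain.

The closest technical work is by Gerber, Han and Polyanskiy [6], who learn a set on which one discrete distribution outweighs another. Their Proposition 3 shows that unequal frequencies can mislead the natural rule, and our hard instances use the same effect. In their problem both distributions have mass one, so the complement of a misleading set is a good set. Pruning has no such symmetry, and we show that the effect defeats every algorithm.

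Our pruning rule rounds a likelihood ratio at random, in the spirit of the randomized e-value procedures of [12]. The proofs also use Poissonization, a variance version of the read-$k$ inequalities [5], and the fourth moment method [8]. To our knowledge, neither the threshold nor its order was previously known.

## 2 Setting and Notation

We use the model of [4]. An *instance* consists of a distribution $\mathcal D$ over $\mathcal X\times\{0,1\}^k$ and a classifier $h:\mathcal X\to\{0,1\}^k$. True and predicted label vectors have at most $s$ ones. Each false positive costs $\gamma/s$ and each false negative costs $(1-\gamma)/s$, where $\gamma\in(0,1)$. Define

$$
a_j=\Pr(h(\mathbf x)_j=1,\,y_j=1),\qquad b_j=\Pr(h(\mathbf x)_j=1,\,y_j=0),\qquad q_j=a_j+b_j,
$$

and let $\beta=\gamma/(1-\gamma)$. Note that $\sum_j q_j\le s$. Deleting a set $P$ of labels from the output of $h$ lowers the risk by

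$$
\Gamma(P)=\frac{1-\gamma}{s}\sum_{j\in P}(\beta b_j-a_j).
$$

This is the quantity $R_0-R_\varphi$ of [4]. The available gain is $\Gamma^*=\max_P\Gamma(P)$.

A *pruner* is any randomized algorithm that receives $h$ and $m$ i.i.d. examples from $\mathcal D$, and outputs a set $P$. The *empirical rule* of [4] prunes $j$ when $\beta$ times its number of false positives exceeds its number of true positives.

Throughout, $s$ and $\gamma$ are fixed and $k\to\infty$. Implied constants may depend on all fixed parameters. Logarithms are natural, $v_+=\max\{v,0\}$, and "w.h.p." means with probability $1-o(1)$.

Let $u\approx0.478$ be the positive solution of $u^2e^{1+u}=1$, and let

$$
c_*=\frac{u^2}{1+u}\approx0.154 .
$$

For $\eta\in[0,1]$, let $I(\eta)$ be the KL divergence of Bernoulli$(\gamma(1-\eta))$ from Bernoulli$(\gamma)$:

$$
I(\eta)=\gamma(1-\eta)\log(1-\eta)+(1-\gamma)(1+\beta\eta)\log(1+\beta\eta).
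$$

For $t\ge0$, let $\eta(t)$ be the largest $\eta\in(0,1]$ with $tI(\eta)\le1$. Let $\Psi$ be the least concave majorant of $1/\eta(t)$ on $[0,\infty)$. For $L>0$, our threshold is

$$
\epsilon_L=c_*(1-\gamma)\,\frac{k}{sm}\;\Psi\!\left(\frac{sm}{kL}\right).
$$

**Lemma 1.**

(a) *We have $2\gamma^2\eta^2\le I(\eta)\le\beta\eta^2$, and $I(\eta)\sim\beta\eta^2/2$ as $\eta\to0$.*

(b) *We have $\eta(t)^{-2}\le1+\beta t$. The function $\Psi$ is continuous and nondecreasing, with $\Psi(0)=1$ and $\Psi(\lambda t)\le\lambda\Psi(t)$ for $\lambda\ge1$. As $t\to\infty$, $\Psi(t)\sim1/\eta(t)\sim\sqrt{\beta t/2}$. In particular, $\Psi(t)^2=\Theta(1+t)$.*

(c) *For every real $v$, $\;v\,e^{\min\{v,1\}}\ge(v_+/c_*-1)/e$.*

*Proof.* Part (a) follows from Pinsker's inequality, the $\chi^2$ upper bound on KL divergence, and Taylor expansion.

For (b), either $\eta(t)=1$ or $1=tI(\eta(t))\le\beta t\,\eta(t)^2$. Hence $1\le\Psi(t)\le1+\beta t$, and continuity, monotonicity and the scaling inequality follow from concavity. By (a), $1/\eta(t)\sim\sqrt{\beta t/2}$. So for each $\kappa>0$, $1/\eta(t)$ lies below a concave function $C_\kappa+(1+\kappa)\sqrt{\beta t/2}$, and therefore so does $\Psi$.

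For (c), if $v\le0$ then $ve^v\ge-1/e$. On $v>0$, the function $e^v+1/(ev)$ is minimized at $v=u$, with value $1/(ec_*)$. This settles $0<v\le1$. For $v>1$, use $1/(ec_*)<e$. □

## 3 The Pruning Method

Suppose that a label's true and false positive counts $A,B$ are independent Poisson variables. Then $d=\beta\,\mathbb EB-\mathbb EA$ is proportional to the gain from pruning it. For $\eta\in(0,1]$, with the convention $0^0=1$, the score

$$
W=(1-\eta)^A(1+\beta\eta)^B\qquad\text{satisfies}\qquad \mathbb EW=e^{\eta d}.\tag{1}
$$

If we could prune with probability proportional to $W$, the expected gain would be proportional to $de^{\eta d}$. This is never below $-1/(e\eta)$, however useful the label is, and it grows with $d$ for harmful labels. We therefore want $\eta$ to be large. Two things limit it. The score must be nonnegative, so $\eta\le1$. Also, the score must be truncated to become a probability, and for a label seen about $\Lambda$ times, with $d$ near zero, $\mathbb EW$ comes mainly from values near $e^{\Lambda I(\eta)}$.

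The method has parameters $L>0$ and $\kappa\in(0,0.1)$. Set $L'=(1-2\kappa)L$, $M=e^{(1-\kappa)L}$ and $n=(1-2\kappa)m$.

1. Let $\hat q_j$ be the fraction of the first $\lceil\kappa m\rceil$ examples on which $h$ predicts $j$. Set $\eta_j=\eta(m\hat q_j/L')$.
2. Draw $N\sim\mathrm{Poisson}(n)$. If fewer than $N$ examples remain, prune nothing. Otherwise, count the true positives $A_j$ and false positives $B_j$ of each label in the next $N$ examples.
3. Let $W_j=(1-\eta_j)^{A_j}(1+\beta\eta_j)^{B_j}$. Using independent coins, prune each $j$ with probability $\min\{1,W_j/M\}$.

Rare labels have $\eta_j=1$. Such a label is kept if it has even one true positive. Otherwise, its pruning probability grows geometrically with its number of false positives.

## 4 Theoretical Analysis

We consider the goal of recovering a fraction $e^{-L}$ of the available gain. In the first two theorems, $m$ and $L$ are arbitrary functions of $k$ subject to

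$$
\frac{sm}{k}\ge1+\frac u\beta,\qquad L\to\infty,\qquad L\le\log k.\tag{2}
$$

For $\gamma=1/2$, the first condition is roughly $sm\ge1.48k$. All proofs are in the appendix.

**Theorem 1.** *Assume (2) and fix $\delta\in(0,1)$. For every pruner there is an instance with $\Gamma^*\ge(1-\delta)\epsilon_L$ on which*

$$
\Pr\big(\Gamma(P)<e^{-L}\Gamma^*\big)\ge\tfrac1{12}-o(1).
$$

*If $L=\log k$, the same holds for the event $\Gamma(P)\le0$.*

**Theorem 2.** *Assume (2) and fix $\delta\in(0,1)$. The method of Section 3 with $\kappa=\delta/10$ satisfies*

$$
\Pr\big(\Gamma(P)\ge e^{-L}\Gamma^*\big)=1-o(1),
$$

*uniformly over all instances with $\Gamma^*\ge(1+\delta)\epsilon_L$.*

Taking $L=\log k$, the threshold for strict improvement is $(1+o(1))\epsilon_{\log k}$ at every fixed confidence level in $(11/12,1)$. Lemma 1(b) gives the two formulas in the introduction. It also shows that, for $\epsilon$ below a constant, the number of examples needed to improve on all instances with $\Gamma^*\ge\epsilon$ is

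$$
\Theta\!\left(\frac k\epsilon+\frac{k}{\epsilon^2\log k}\right).
$$

The improvement need not be minute. When $m=O(k)$, we have $\epsilon_L\sim c_*(1-\gamma)k/(sm)$ however slowly $L$ grows. Just above this threshold, the recovered fraction $e^{-L}$ can therefore tend to zero as slowly as we like.

The hard instance is easiest to describe in the case $m=O(k)$. A harmful label has no true positives, and about $u/\beta$ false positives in expectation. A useful label has the same rate of false positives, plus about $1+u$ expected true positives. The number of false positives then carries no information. The best evidence against a label is the absence of true positives, and this occurs for a useful label with probability $e^{-1-u}$. We choose the proportion of harmful labels so that pruning on this evidence exactly breaks even.

The gap between our threshold and the bound of [4] is due to the empirical rule, and cannot be closed by analyzing that rule more carefully.

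**Theorem 3.** *If $m/k\to\infty$, there are instances with $\Gamma^*\sim\frac1{10}\sqrt{\gamma(1-\gamma)k/(sm)}$ on which the empirical rule has $\Gamma(P)<-\Gamma^*/2$ w.h.p.*

Dekel and Shamir also treat power-law frequencies with exponent $r$, for which they bound the shortfall by $O(\sqrt{k^{2-r}/m})$ when $r<2$. For large $k$, our construction shows that the right order is $m^{-(r-1)/r}$, even for the modest goal of strict improvement.

**Theorem 4.** *Fix $r\in(1,2)$ and $C>0$. Let $m\to\infty$ and $k\ge m^{1/r}$, and consider instances with $q_j\le Cj^{-r}$ for all $j$. The empirical rule satisfies $\Gamma^*-\mathbb E\,\Gamma(P)=O(m^{-(r-1)/r})$, so it improves w.h.p. whenever $\Gamma^*\gg m^{-(r-1)/r}$. Conversely, every pruner has $\Pr(\Gamma(P)\le0)\ge1/12-o(1)$ on some such instance with $\Gamma^*=\Omega(m^{-(r-1)/r})$.*

Finally, the frequencies $q_j$ depend only on $h$ and the unlabeled data. Knowing them removes the need for a linear number of examples.

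**Theorem 5.** *Suppose that the pruner is given $q_1,\dots,q_k$. There are constants $C,\epsilon_0>0$ such that the following holds for each fixed $\epsilon\in(0,\epsilon_0)$.*

(a) *If $m\ge k^{1-\epsilon/12}$, some pruner has $\Gamma(P)>0$ w.h.p., uniformly over instances with $\Gamma^*\ge\epsilon$.*

(b) *If $m\le k^{1-C\epsilon}$, every pruner has $\Pr(\Gamma(P)\le0)\ge1/12-o(1)$ on some such instance.*

## 5 Conclusions

We have located the point at which label pruning can be guaranteed to help. It lies well below the point at which the empirical rule becomes reliable, and it drops further when label frequencies are known.

Our results are asymptotic and concern the worst case. The method of Section 3 is built for the neighborhood of the threshold, and far above it the empirical rule recovers nearly all of the gain. We have not determined the constant in the exponent of Theorem 5, or how much unlabeled data can substitute for exact frequencies.

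## A Technical Proofs

### A.1 Proof of Thm. 1

Split the labels into $k_0=\lfloor k/s\rfloor$ *blocks* of size $s$, ignoring any remainder. Let $\mathcal X=\{0,1,\dots,k_0\}$. At $i\ge1$, the classifier predicts all of block $i$, and the true label set is either that block (a true positive) or empty (a false positive). At $0$, both sets are empty.

We give block $i$ a true positive intensity $\bar a_i$ and a false positive intensity $\bar b_i$, and give the point $0$ an intensity $F$. Dividing by the total intensity $Z$ defines $\mathcal D$. Write $d_i=\beta\bar b_i-\bar a_i$. If $P$ contains $n_i\le s$ labels of block $i$, then

$$
\Gamma(P)=\frac{1-\gamma}{sZ}\sum_i n_id_i,\qquad \Gamma^*=\frac{1-\gamma}{Z}\sum_i(d_i)_+.\tag{3}
$$

Each block has a deterministic *scale* $w_i>0$ and an independent random state. With probability $u/(1+u)$ it is *harmful* and $d_i=uw_i$. Otherwise it is *useful* and $d_i=-w_i$. Thus $\mathbb E(d_i)_+=c_*w_i$.

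Suppose that we observe independent Poisson counts $(A,B)$ with the block's intensities. Let $\mathrm{LR}$ be the likelihood ratio of the harmful state to the useful one. If $\mathrm{LR}\le e^{1+u}$, the posterior odds of being harmful are at most $ue^{1+u}=1/u$, so the posterior probability is at most $1/(1+u)$. The next lemma shows that such blocks cannot be pruned reliably.

**Lemma 2.** *Let $d_i\in\{uw_i,-w_i\}$ be independent, with $\Pr(d_i>0)\le1/(1+u)$. For any fixed $n_i\ge0$, we have $\Pr(\sum_in_id_i\le0)\ge1/12$.*

*Proof.* By monotonicity we may assume $\Pr(d_i>0)=1/(1+u)$. Then $d_i$ has mean zero and kurtosis $(u^2-u+1)/u<3$. So $X=\sum_in_id_i$ has mean zero and $\mathbb EX^4\le3(\mathbb EX^2)^2$. We may assume $X\not\equiv0$. Hölder's inequality gives $(\mathbb E|X|)^2\ge(\mathbb EX^2)^3/\mathbb EX^4\ge\mathbb EX^2/3$. Cauchy–Schwarz gives $(\mathbb E|X|/2)^2=(\mathbb E(-X)_+)^2\le\mathbb EX^2\cdot\Pr(X<0)$. Combining the two proves the claim. □

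We use two kinds of blocks. A *light* block has scale $1$ and intensities

$$
(\bar a,\bar b)=(0,\;u/\beta)\ \text{ if harmful},\qquad(\bar a,\bar b)=(1+u,\;u/\beta)\ \text{ if useful}.
$$

Its expected total intensity is $1+u/\beta$, and $\mathrm{LR}=e^{1+u}\,\mathbb 1(A=0)$. *Heavy* blocks are provided by the following lemma.

**Lemma 3.** *Fix $\kappa,\eta_0\in(0,1)$, and let $L\to\infty$. Uniformly over $\eta\in(0,\eta_0]$, there is a block of scale $w=(1-\kappa)/\eta$ such that, in both states, the total intensity is $(1+\kappa+o(1))L/I(\eta)$ and*

$$
\Pr(\mathrm{LR}>e^{1+u})\le e^ue^{-(1+\kappa)L}.
$$

*Proof.* Let $\Lambda=(1+\kappa)L/I(\eta)$, $x=\log(1-\eta)$ and $y=\log(1+\beta\eta)$. Then $-x$ and $y$ are $\Theta(\eta)$, and $\Lambda\eta^2=\Theta(L)$ by Lemma 1(a). Consider the intensities

$$
\bar a(\tau)=\gamma\Lambda e^{\tau x},\qquad\bar b(\tau)=(1-\gamma)\Lambda e^{\tau y}.
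$$

For $|\tau|\le1$,

$$
\begin{aligned}
d(\tau):=\beta\bar b(\tau)-\bar a(\tau)&=\gamma\Lambda\tau(y-x)(1+O(|\tau|)),\\
\bar a(\tau)+\bar b(\tau)&=\Lambda+\tau\Lambda(\gamma x+(1-\gamma)y)+O(\tau^2L).
\end{aligned}
$$

By continuity, there are $\tau_0<0<\tau_1$ of size $O(1/L)$ with $d(\tau_1)=uw$ and $d(\tau_0)=-w$. These define the harmful and useful states. Both have total intensity $(1+o(1))\Lambda$.

With $W$ as in (1), we have $\log W=xA+yB$, and so

$$
\log\mathrm{LR}=(\tau_1-\tau_0)\big[\log W-\Lambda(\gamma x+(1-\gamma)y)\big]+O(1/L).
$$

The definition of $I$ gives $I(\eta)-\gamma x-(1-\gamma)y=\gamma\eta(y-x)$. Therefore, whenever $\log W\le\Lambda I(\eta)$,

$$
\begin{aligned}
\log\mathrm{LR}&\le(\tau_1-\tau_0)\gamma\Lambda\eta(y-x)+O(1/L)\\
&=\eta\,(d(\tau_1)-d(\tau_0))+O(1/L)=(1-\kappa)(1+u)+O(1/L).
\end{aligned}
$$

This is less than $1+u$ for large $L$. By (1) and Markov's inequality, the event $\log W>\Lambda I(\eta)$ has probability at most $e^{\eta d}e^{-(1+\kappa)L}$, and $\eta d\le u$ in both states. □

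**Choosing the blocks.** Let $\kappa=\delta/5$ and $t=sm/(kL)$. By passing to subsequences, we may assume that $t\to t_\infty\in[0,\infty]$.

- If $t_\infty=0$, make all blocks light. Their expected total intensity is at most $m$, by (2).
- If $t_\infty=\infty$, make all blocks heavy with $\eta=\eta(t)$. Here $L/I(\eta)=sm/k$.
- Otherwise, recall that a least concave majorant on a half-line is a supremum over two-point averages. Choose $t_1,t_2\ge0$ and $\lambda\in[0,1]$ with
$$
\lambda t_1+(1-\lambda)t_2=t_\infty,\qquad\frac{\lambda}{\eta(t_1)}+\frac{1-\lambda}{\eta(t_2)}\ge(1-\kappa)\Psi(t_\infty).
$$
Assign $t_1$ to $\lfloor\lambda k_0\rfloor$ blocks and $t_2$ to the rest. A block assigned $t_\ell$ is light if $\eta(t_\ell)=1$. Otherwise it is heavy with $\eta=\eta(t_\ell)$, so that $L/I(\eta)=t_\ell L$. The light blocks have total intensity $O(k)=o(m)$.

In each case, Lemma 1(b) shows that the average scale $\bar w$ is at least $(1-o(1))(1-\kappa)^2\Psi(t)$. The total intensity of the blocks has mean at most $(1+\kappa+o(1))m$, and is within $o(m)$ of its mean w.h.p. Choose the constant $F\ge0$ so that $\mathbb EZ=(1+2\kappa)m$. By the law of large numbers, w.h.p.

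$$
Z=(1+2\kappa+o(1))m,\qquad\sum_i(d_i)_+=(1+o(1))\,c_*k_0\bar w.\tag{4}
$$

By (3), it follows that w.h.p. $\Gamma^*\ge(1-o(1))\frac{(1-\kappa)^2}{1+2\kappa}\epsilon_L\ge(1-\delta)\epsilon_L$.

**Bounding the gain.** Draw a Poisson sample with the chosen intensities, order it at random, and run the pruner on its first $m$ examples. By (4), there are at least $m$ examples w.h.p. Given the states and this event, the first $m$ examples are i.i.d. from $\mathcal D$. So this experiment agrees with the true one up to an event of probability $o(1)$.

Condition on the whole Poisson sample and on the pruner's coins. The numbers $n_i$ are now fixed. The states remain independent, since the likelihood factors over blocks and $F$ is constant. Call a block *exceptional* if its likelihood ratio exceeds $e^{1+u}$. By Lemma 2, with probability at least $1/12$, the other blocks contribute at most zero to $\Gamma(P)$.

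Light blocks are never exceptional. By Lemma 3, the unconditional expectation of $\sum(d_i)_+$ over exceptional blocks is at most $e^ue^{-(1+\kappa)L}c_*k_0\bar w$. By Markov's inequality and (4), these blocks contribute less than $e^{-L}\Gamma^*$ w.h.p. If $L=\log k$, their expected number is $O(k^{-\kappa})$, so w.h.p. there are none.

Thus, with probability at least $1/12-o(1)$ over the states and the sample, $\Gamma^*\ge(1-\delta)\epsilon_L$ and the failure event of the theorem occurs. Some choice of states attains this average. □

### A.2 Proof of Thm. 2

Since $m\to\infty$, step 2 runs out of examples with probability $o(1)$. We may therefore analyze an unrestricted Poisson sample, in which $A_j$ and $B_j$ are independent with means $na_j$ and $nb_j$. Different labels can be dependent, and we control this as follows.

**Lemma 4.** *In a Poisson sample, let each $X_j$ be a bounded function of $(A_j,B_j)$ and of independent coins private to $j$. Then $\mathrm{Var}(\sum_jX_j)\le s\sum_j\mathrm{Var}(X_j)$.*

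*Proof.* Classify examples by their predicted label set and its correctly predicted subset. The counts of these classes, together with the coins, are independent variables, and each affects at most $s$ of the $X_j$. Write the orthogonal Hoeffding decomposition [9] $X_j=\sum_SX_{j,S}$, where $S$ ranges over sets of these variables. For each nonempty $S$, at most $s$ of the $X_{j,S}$ are nonzero. Hence

$$
\mathrm{Var}\Big(\sum_jX_j\Big)=\sum_{S\ne\emptyset}\Big\|\sum_jX_{j,S}\Big\|_2^2\le s\sum_j\sum_{S\ne\emptyset}\|X_{j,S}\|_2^2=s\sum_j\mathrm{Var}(X_j).\qquad\square
$$

**Lemma 5.** *In the setting of (1), let $\Lambda=\mathbb E(A+B)$, $v=\eta d$ and $\pi=\mathbb E\min\{1,W/M\}$. Then $\pi\le e^v/M$. Moreover, the following hold as $L\to\infty$, uniformly subject to $\Lambda I(\eta)\le L'$.*

(a) *If $v>0$, then $\pi\ge(1-o(1))\,e^{\min\{v,1\}}/M$.*

(b) *If $v\ge L^2$, then $\pi=1-o(1)$.*

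*Proof.* The first claim follows from (1). Let $x=\log(1-\eta)$ and $y=\log(1+\beta\eta)$. Note that $\Lambda\eta^2=O(L)$ by Lemma 1(a), and that

$$
\mathbb EA=\gamma\Lambda-(1-\gamma)d,\qquad\mathbb EB=(1-\gamma)(\Lambda+d).
$$

(a) Lowering $d$ at fixed $\Lambda$ can only lower $\pi$, so we may assume $v\le1$. Let $Q$ be the law with density $W/e^v$. Under $Q$, the counts are independent Poisson with means $(1-\eta)\mathbb EA$ and $(1+\beta\eta)\mathbb EB$. Reading $(1-\eta)x$ and $(1-\eta)x^2$ as zero at $\eta=1$, we get

$$
\begin{aligned}
\mathbb E_Q\log W&=\Lambda I(\eta)+(1-\gamma)d\,[(1+\beta\eta)y-(1-\eta)x]\le L'+O(1),\\
\mathrm{Var}_Q\log W&=(1-\eta)x^2\,\mathbb EA+(1+\beta\eta)y^2\,\mathbb EB=O(\Lambda\eta^2)=O(L).
\end{aligned}
$$

Since $\log M=L'+\kappa L$, Chebyshev's inequality gives $Q(W\le M)=1-o(1)$. Finally, $\pi\ge e^vQ(W\le M)/M$.

(b) We have $\beta\Lambda\ge d\ge L^2$, so $\eta^2=O(1/L)$. Hence $x=-\eta+O(\eta^2)$ and $y=\beta\eta+O(\eta^2)$. Under the original law, $\log W$ has mean $v+O(\Lambda\eta^2)\ge L^2-O(L)$ and variance $O(L)$. Thus $W\ge M$ w.h.p. □

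Let $\Lambda_j=nq_j$, $d_j=n(\beta b_j-a_j)$, $v_j=\eta_jd_j$ and $G=\sum_j(d_j)_+$. We must show that $\sum_{j\in P}d_j\ge e^{-L}G$ w.h.p. With $t=sm/(kL)$, the assumption on $\Gamma^*$ reads

$$
G\ge(1-2\kappa)(1+\delta)\,c_*k\Psi(t).
$$

Since $\sum_j\hat q_j\le s$, Jensen's inequality and Lemma 1(b) give $\sum_j1/\eta_j\le k\Psi(t)/(1-2\kappa)$ and $\sum_j\eta_j^{-2}=O(k(1+t))$. Our choice of $\kappa$ ensures $(1-2\kappa)^2(1+\delta)>1$. Hence, for a constant $\delta'>0$,

$$
c_*\sum_j\frac1{\eta_j}\le(1-\delta')G,\qquad\sum_j\frac1{\eta_j^2}=O(G^2/k).\tag{5}
$$

Call $j$ *calibrated* if $\Lambda_jI(\eta_j)\le L'$. This is automatic if $\Lambda_jI(1)\le L'$. Otherwise $mq_j=\Omega(L)$, and Chebyshev's inequality gives $\hat q_j\ge(1-2\kappa)q_j$ with probability $1-O(1/L)$. In that event $\Lambda_j\le m\hat q_j$, so $j$ is calibrated. By Markov's inequality, uncalibrated labels account for only $o(G)$ of $G$, w.h.p. Condition on an outcome of step 1 with this property.

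Define

$$
J_0=\{j:d_j\le0\},\quad J_1=\{j\text{ calibrated}:0<v_j<L^2\},\quad J_2=\{j\text{ calibrated}:v_j\ge L^2\}.
$$

Let $G_1$ and $G_2$ be the sums of $d_j$ over $J_1$ and $J_2$, so that $G_1+G_2=(1-o(1))G$. All remaining labels have $d_j>0$, so pruning them can only help.

Let $\xi_j$ indicate that $j$ is pruned. For $j\in J_0$, set $\xi_j'=\xi_j$. For $j\in J_1$, Lemma 5(a) lets us use an extra private coin to define $\xi'_j\le\xi_j$ with mean exactly $(1-\omega)e^{\min\{v_j,1\}}/M$, where $\omega=o(1)$ does not depend on $j$. Let $X=\sum_{j\in J_0\cup J_1}d_j\xi_j'$. Lemma 5, Lemma 1(c) and (5) give

$$
M\,\mathbb EX\ge\frac1e\Big(\frac{(1-\omega)G_1}{c_*}-\sum_j\frac1{\eta_j}\Big)\ge\frac{(1-\omega)G_1-(1-\delta')G}{ec_*}.
$$

For $j\in J_0\cup J_1$, we have $v_j^2e^{\min\{v_j,1\}}=O(L^4)$. By Lemma 4 and (5),

$$
\mathrm{Var}\,X\le\frac sM\sum_{j\in J_0\cup J_1}\frac{v_j^2e^{\min\{v_j,1\}}}{\eta_j^2}=O\Big(\frac{L^4M}{k}\Big)\frac{G^2}{M^2}=o\Big(\frac{G^2}{M^2}\Big),
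$$

because $M/k\le e^{-\kappa L}$. So $X\ge\mathbb EX-o(G/M)$ w.h.p.

By Lemma 5(b) and Markov's inequality, $\sum_{j\in J_2}d_j\xi_j\ge G_2/2\ge G_2/(ec_*M)$ w.h.p. Adding the two bounds, w.h.p.

$$
\sum_{j\in P}d_j\ge\frac{(\delta'-o(1))\,G}{ec_*M}\ge e^{-L}G,
$$

where the last step uses $1/M=e^{\kappa L}e^{-L}$. □

### A.3 Proof of Thm. 3

Use $k_0$ blocks as in A.1, each of probability $1/k_0$, and let $\sigma=\sqrt{\beta m/k_0}\to\infty$. Choose the true and false positive probabilities so that $m(\beta b-a)=\sigma$ for $\lfloor k_0/10\rfloor$ blocks, and $m(\beta b-a)=-\sigma$ for the rest. This is possible because $\sigma=o(m/k_0)$. Then $\Gamma^*\sim(1-\gamma)k_0\sigma/(10m)$, which is the stated value.

The empirical rule prunes block $i$ when $\beta B_i-A_i>0$. This statistic is a sum of $m$ bounded i.i.d. terms, with mean $\pm\sigma$ and variance $(1+o(1))\sigma^2$. For two different blocks, the covariance has magnitude $\sigma^2/m$. By the bivariate central limit theorem, the decisions are asymptotically pairwise independent.

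By Chebyshev's inequality, the fractions pruned in the two groups converge in probability to $\Phi(1)$ and $\Phi(-1)$, where $\Phi$ is the standard normal distribution function. Hence $\Gamma(P)/\Gamma^*\to\Phi(1)-9\Phi(-1)<-0.58$ in probability. □

### A.4 Proof of Thm. 4

Let $g_j=\gamma b_j-(1-\gamma)a_j$, and let $\hat g_j$ be its empirical version. A wrong decision on $j$ costs $|g_j|/s\le q_j/s$, and it requires $|\hat g_j-g_j|\ge|g_j|$. Since $\mathbb E|\hat g_j-g_j|\le\sqrt{q_j/m}$, we obtain

$$
\Gamma^*-\mathbb E\,\Gamma(P)\le\frac1s\sum_j\min\Big\{q_j,\sqrt{q_j/m}\Big\}=O(m^{1/r-1}),
$$

by splitting the sum at $j=m^{1/r}$. The high-probability claim follows from Markov's inequality applied to $\Gamma^*-\Gamma(P)\ge0$.

For the converse, run the construction of A.1 with light blocks only, on the first $k'=\lfloor cm^{1/r}\rfloor$ labels, where $c\le1$ is a small constant. The other labels are never predicted. W.h.p. $Z\ge m$, so $q_j\le(1+u+u/\beta)/m\le Cj^{-r}$ for all $j\le k'$ if $c$ is small enough. By (3) and (4), $\Gamma^*=\Theta(k'/m)$ w.h.p. No block is exceptional, so Lemma 2 applies to all of them. □

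### A.5 Proof of Thm. 5

For $q_j>0$, let $\Delta_j=(\beta b_j-a_j)/q_j\in[-1,\beta]$. Each prediction of $j$ is a false positive with probability $(1-\gamma)(1+\Delta_j)$.

**Part (a).** The assumption $\Gamma^*\ge\epsilon$ implies $\sum_jq_j(\Delta_j)_+\ge s\epsilon$. Let $T=\lceil2/\epsilon\rceil\le3/\epsilon$, so that $m\ge k^{1-1/(4T)}$. Use a Poisson sample of mean size $n=m/2$, which is available w.h.p.

Call $j$ *frequent* if $q_j>k^{-1/2}$. Each frequent label is predicted $\Omega(k^{1/4})$ times in expectation. By Chernoff bounds and a union bound, w.h.p. the empirical estimate of $\Delta_j$ has error less than $\epsilon/8$ for every frequent label. If some such estimate exceeds $\epsilon/8$, the pruner deletes one such label and stops. W.h.p. this step makes no error, and it is triggered whenever some frequent label has $\Delta_j>\epsilon/4$. It remains to give a rule that succeeds w.h.p. when no frequent label has $\Delta_j>\epsilon/4$.

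Let $q_0=s\epsilon/(4\beta k)$ and $J=\{j:q_0\le q_j\le k^{-1/2}\}$. The frequent labels contribute at most $s\epsilon/4$ to $\sum_jq_j(\Delta_j)_+$, and so do the labels with $q_j<q_0$. Hence $J$ contributes at least $s\epsilon/2$.

Let $\pi=\Pr(\mathrm{Poisson}(nq_0)\ge T)=\Omega(k^{-1/4})$. For each $j\in J$ that is predicted at least $T$ times, select $T$ of these predictions at random. If all of them are false positives, prune $j$ with probability $\pi/\Pr(\mathrm{Poisson}(nq_j)\ge T)$. The overall probability of pruning $j$ is then

$$
\pi(1-\gamma)^T(1+\Delta_j)^T\le\pi .
$$

For $\Delta\ge-1$, we have $\Delta(1+\Delta)^T\ge\Delta_+-1/(eT)$. So $X=\sum_{j\in P}q_j\Delta_j$ satisfies

$$
\mathbb EX\ge\pi(1-\gamma)^T\Big(\frac{s\epsilon}2-\frac s{eT}\Big)=\Omega(\pi).
$$

By Lemma 4, $\mathrm{Var}\,X=O(\pi\sum_{j\in J}q_j^2)=O(\pi k^{-1/2})=o(\pi^2)$. Hence $X>0$ w.h.p.

**Part (b).** Let $T=\lfloor(1-\gamma)c_*/(3\epsilon)\rfloor$ and $w=1/(2T)$. For small $\epsilon_0$ and a suitable $C$, we have $T\ge1$, $uw\le\beta$ and $2/T\le C\epsilon$. Use $k_0$ blocks, each of probability $1/k_0$. Independently, give each block $\Delta=uw$ with probability $u/(1+u)$, and $\Delta=-w$ otherwise. Then $\Gamma^*$ converges in probability to $(1-\gamma)c_*w>\epsilon$.

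The frequencies do not depend on the states, so the states are independent given the sample. Since $m\le k^{1-2/T}$, the expected number of blocks seen at least $T$ times is at most $k_0(m/k_0)^T=o(1)$. True positives only lower the likelihood ratio of the harmful state. So w.h.p. every block has

$$
\mathrm{LR}\le\Big(\frac{1+uw}{1-w}\Big)^T\le2e^{u/2}\le e^{1+u}.
$$

Lemma 2 now gives $\Pr(\Gamma(P)\le0)\ge1/12-o(1)$ on average over the states, and hence for some choice of states with $\Gamma^*\ge\epsilon$. □
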